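# Globally Exponentially Convergent Cooperative Localization from Body-Frame Bearings on Uniformly Distinguishable Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected vehicles that lose satellite positioning must recover their poses from onboard sensors, often without a good initial guess. Wong, Tang, Jiang, Johansson and Mårtensson gave a decentralized bearing-based observer for acyclic networks and proved local exponential stability under uniform observability of the linearized system. For bounded trajectories, we construct an observer that uses the same measurements and messages and keeps this local guarantee. It also converges exponentially from every initial guess, at any prescribed rate, provided that each vehicle's lines of sight distinguish its pose uniformly from all others. We prove that this condition is necessary for every innovation-driven observer that converges globally and is robust to errors in the positions reported by neighbors. The condition allows occlusions, stationary vehicles, and vehicles with one moving neighbor. The main step is a linear error bound for a convex lifting of the rotation group, valid whenever the noise-free problem has a unique and nondegenerate solution.

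## I. Introduction

A vehicle in an urban canyon can localize itself by observing landmarks and other vehicles that broadcast their estimated positions. Its initial estimate may be far from the truth, and a wrong estimate is passed on to every vehicle that relies on it. The region of convergence of the estimator therefore matters to the whole network.

Wong et al. [1] studied this problem on directed acyclic graphs with at least three landmarks. Each vehicle runs the Riccati observer of Hamel and Samson [2]. Their main theorem gives local exponential stability when the linearized system of every vehicle is uniformly observable. It does not cover large initial errors, and the analysis of the observability condition is left open.

That hypothesis alone cannot give global convergence, since two observable poses may produce identical bearings (Section V-A). The usual route to nonlocal convergence is to embed the problem in a larger linear system. This route asks for more excitation than the pose itself needs (Section V-B). We identify the condition between these two and design an observer that attains it. For bounded trajectories on acyclic graphs, the contributions are:

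1. We give one decentralized observer that, for all positive gains, converges locally exponentially under the hypothesis of [1] and globally exponentially under uniform distinguishability. The global result allows any prescribed rate and tolerates small persistent sensor errors.
2. We prove that the two conditions are necessary, respectively, for robust local and robust global convergence of an innovation-driven observer. This class contains our observer and that of [1].
3. We prove a linear error bound for the first semidefinite relaxation of a system of linear equations on $SO(3)$ with a unique, nondegenerate solution. No genericity is assumed.
4. We characterize both conditions for periodic motions. For generic trigonometric motions they coincide, and hold exactly when the vehicle sees one moving agent or three non-aligned static landmarks.

Section II reviews earlier work and fixes notation, and Section III states the problem. Section IV gives the observer and the main theorems. Section V examines three scenarios, and Section VI concludes. The main proofs are in the Appendix.

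## II. Preliminaries

### A. Bearing-Based Pose Estimation

Almost global pose observers for acyclic networks are known when bearings are measured in both directions along each edge [3], [4]. Recent angle-rigidity observers dispense with reciprocal bearings and allow cycles, with local exponential stability [5], [6]. A closed-form estimator exists for position and yaw from reciprocal bearings [7]. For one vehicle with inertial sensors and static landmarks, [8] and [9] obtain almost global convergence from the observability or excitation of an auxiliary linear system. We know of no earlier global result for the setting of [1] under a condition that is also necessary.

Several ingredients of our design are standard. Turning the pose into a constant parameter by integrating the velocities is the idea of parameter-estimation-based observers [10], [9]. The Gramian filter is Kreisselmeier's [11]. Combining a local and a global observer is studied in [12].

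Eliminating the translation and relaxing the rotation to a semidefinite variable is common in computer vision [13]–[15]. Agostinho et al. [15] observed numerically that the relaxation recovers the pose when the pose is unique. Brynte et al. [16] note that its optimal value is exact without noise, and show that its extreme points have rank one or six. Low-noise tightness for static problems is studied in [17], [18]. Exponential convergence needs more than tightness: the residual must control the distance to the true lifted point linearly. Our proof of this bound adapts Blekherman's extreme-ray and Cayley–Bacharach method [19] to the tangent cone of the relaxation.

### B. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Let $S(x)y=x\times y$, and let $\Pi_y=I-yy^\top$ for a unit vector $y$. A symmetric matrix splits spectrally as $M=M_++M_-$ with $M_+\succeq0\succeq M_-$. For $H\succeq0$, put $|m|_H=|H^{1/2}m|$ and $\|M\|_H=\|H^{1/2}M\|$.

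Rotations are embedded in the unit sphere of $\mathbb R^{10}$ by
$$m(\Theta)=\tfrac12\operatorname{col}(1,\operatorname{vec}\Theta),\qquad \mathcal M=m(SO(3)).$$
The orthogonal projector onto the tangent space of $\mathcal M$ at $\ell$ is $P_\ell$.

Let $\mathcal A$ be the affine hull of $\{mm^\top:m\in\mathcal M\}$. It is a 34-dimensional affine space of symmetric matrices of trace one. Its direction space is $\mathcal T$, and $\mathcal P$ is the constant orthogonal projector from $\mathbb R^{10\times10}$ onto $\mathcal T$.

### C. Graph Theory

The agents $\mathcal V=\{1,\dots,n\}$ are divided into landmarks $\mathcal V_l$ and vehicles $\mathcal V_f$. The neighbors of agent $i$ form the set $\mathcal N_i$. A measurable function $a_{ij}(t)\in\{0,1\}$ indicates whether $i$ sees $j\in\mathcal N_i$ and receives its message at time $t$.

**Assumption 1.** Landmarks have no neighbors, and $\mathcal N_i\subseteq\{1,\dots,i-1\}$ for every vehicle $i$.

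The theorem of [1] concerns the case $a_{ij}\equiv1$ with at least three landmarks.

## III. Problem Formulation

Let $x_i$ be the inertial position of agent $i$, denoted $\bar p_i$ in [1]. Vehicle $i$ has attitude $R_i\in SO(3)$ and obeys
$$\dot R_i=R_iS(\omega_i),\qquad \dot x_i=R_iv_i. \tag{1}$$
It measures $\omega_i$ and $v_i$. When $a_{ij}=1$, it also measures
$$g_{ij}=R_i^\top\frac{x_i-x_j}{|x_i-x_j|}$$
and receives the estimate $\hat x_j$. Landmarks may move, and they report $\hat x_j=x_j$.

**Assumption 2.** The velocities are measurable and bounded, the positions are continuous and bounded, and $x_i\ne x_j$ whenever $a_{ij}=1$.

Bounded positions are not listed among the assumptions of [1]. They are used in its proof, where remainders proportional to $|\bar p_j|$ are treated as uniformly quadratic in the error.

The *innovation* of a candidate pose $(R',x')$ on edge $(i,j)$ is $a_{ij}\Pi_{g_{ij}}R'^\top(\hat x_j-x')$. This is the signal that drives the observer of [1]. Every solution of (1) with the given velocities has the form
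$$R'=U^\top R_i,\qquad x'=U^\top(x_i-b), \tag{2}$$
with constant $U\in SO(3)$ and $b\in\mathbb R^3$. Put $\Pi_{ij}=\Pi_{R_ig_{ij}}$. Since $\Pi_{ij}x_i=\Pi_{ij}x_j$, the innovation of (2) under exact messages is $a_{ij}R_i^\top\Pi_{ij}((U-I)x_j+b)$. We therefore define
$$J_i^t(E,b)=\int_t^{t+\delta}\sum_{j\in\mathcal N_i}a_{ij}\,|\Pi_{ij}(Ex_j+b)|^2\,ds$$
and consider the inequality
$$J_i^t(E,b)\ge\mu\,(\|E\|^2+|b|^2)\qquad\text{for all }t\ge0,\ b\in\mathbb R^3. \tag{3}$$

**Definition 1.** Vehicle $i$ is *uniformly observable* (UO) if, for some $\delta,\mu>0$, (3) holds for all skew-symmetric $E$. It is *uniformly distinguishable* (UD) if, for some $\delta,\mu>0$, (3) holds for all $E=U-I$ with $U\in SO(3)$.

For $a_{ij}\equiv1$, UO is exactly the observability hypothesis of [1]. The pair $(A_i,C_i^*)$ used there has transition matrix $I_2\otimes R_i(s)^\top R_i(t)$. From the state $\operatorname{col}(R_i(t)^\top\alpha,R_i(t)^\top b)$, its $j$th output is $R_i^\top\Pi_{ij}(S(\alpha)x_j+b)$. Also, UD implies UO, by differentiation at $(U,b)=(I,0)$.

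We measure pose errors by
$$\varepsilon_i=\|\hat R_i-R_i\|+|\hat x_i-x_i|,\qquad \varepsilon=\sum_{i\in\mathcal V_f}\varepsilon_i .$$
Under Assumption 2, this is equivalent to the error norm of [1].

**Problem 1.** Design a decentralized observer for which $\varepsilon$ decays exponentially, locally under UO and globally under UD. Decide whether these conditions can be weakened.

## IV. Globally Convergent Cooperative Localization

We describe the observer of vehicle $i$ and omit the index $i$ from its internal variables. It has two gains $k,\beta>0$. It starts at time $t_0$ from an arbitrary pose guess $(R_0,x_0)$.

The vehicle first integrates its velocities:
$$\dot Q=QS(\omega_i),\quad \dot z=Qv_i,\qquad Q(t_0)=I,\quad z(t_0)=0. \tag{4}$$
Then $\Theta_*=QR_i^\top$ and $d_*=\Theta_*x_i-z$ are constant, and they determine the pose. Put $m_*=m(\Theta_*)$ and $M_*=m_*m_*^\top$.

For $m=\operatorname{col}(m_0,\operatorname{vec}X)\in\mathbb R^{10}$ and $d\in\mathbb R^3$, define the known matrix $\Phi_j\in\mathbb R^{3\times13}$ by
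$$\Phi_j\operatorname{col}(m,d)=\Pi_{Qg_{ij}}\,(2m_0z+d-2X\hat x_j). \tag{5}$$
This residual vanishes at $(m_*,d_*)$ when $\hat x_j=x_j$. The measurements are accumulated in
$$\dot G=-\beta G+\sum_{j\in\mathcal N_i}a_{ij}\Phi_j^\top\Phi_j,\qquad G(t_0)=0. \tag{6}$$
Partition $G$ according to $(m,d)$ and eliminate the translation:
$$G=\begin{bmatrix}G_1&G_2^\top\\G_2&G_3\end{bmatrix},\qquad H=G_1-G_2^\top G_3^\dagger G_2,$$
where $\dagger$ denotes the pseudoinverse.

The remaining states are a lifted attitude $M\in\mathcal A$, a local attitude $\ell\in\mathcal M$ and a translation $\hat d\in\mathbb R^3$:
$$\begin{aligned}
\dot M&=-k\,\mathcal P(HM+M_-), & M(t_0)&=\ell(t_0)\ell(t_0)^\top,\\
\dot\ell&=-k\,P_\ell H\ell, & \ell(t_0)&=m(R_0^\top),\\
\dot{\hat d}&=-k\,(G_2\hat m+G_3\hat d), & \hat d(t_0)&=R_0^\top x_0 .
\end{aligned} \tag{7}$$
To define $\hat m$, let $r$ be a point of $\mathcal M$ nearest to twice the first column of $M$. It is found by a $3\times3$ singular value decomposition. Then $\hat m=m(\hat\Theta)$ is whichever of $r$ and $\ell$ has the smaller value of $|\cdot|_H$. Ties are broken by fixed Borel rules. The pose estimate is
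$$\hat R_i=\hat\Theta^\top Q,\qquad \hat x_i=\hat\Theta^\top(z+\hat d). \tag{8}$$

The state dimension does not depend on the network, and only $\hat x_i$ is transmitted.

The equations have unique solutions for all $t\ge t_0$. Indeed, $H$ is measurable with $0\preceq H\preceq G_1$, the map $M\mapsto M_-$ is Lipschitz, and $\mathcal M$ is compact. The signal $\hat m$ may jump, but it enters only the linear equation for $\hat d$ and the observers of later vehicles.

The first line of (7) is the gradient flow on $\mathcal A$ of the convex function $\frac k2(\|M\|_H^2+\|M_-\|^2)$. The next result shows that quadratic growth on the three-dimensional set $\mathcal M$ extends to the whole of $\mathcal A$.

**Proposition 1.** For all $\rho,\bar h>0$ there is $\kappa>0$ with the following property. Suppose that $m_*\in\mathcal M$, $0\preceq H\preceq\bar hI$, $Hm_*=0$, and $|m|_H^2\ge\rho|m-m_*|^2$ for all $m\in\mathcal M$. Then
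$$\|M-M_*\|_H^2+\|M_-\|^2\ge\kappa\,\|M-M_*\|^2\qquad\text{for all }M\in\mathcal A .$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let every vehicle run (4)–(8) with any $k,\beta>0$.

(a) If every vehicle is UO, there are $C,\lambda,\varepsilon_0>0$ such that
$$\varepsilon(t)\le Ce^{-\lambda(t-t_0)}\varepsilon(t_0),\qquad t\ge t_0\ge0, \tag{9}$$
whenever $\varepsilon(t_0)\le\varepsilon_0$.

(b) If every vehicle is UD, there are $C,\lambda>0$ such that (9) holds for **all** initial guesses. Every $\lambda<\beta/2$ is attained when $k$ is large enough.

(c) If every vehicle is UD, there are $C,\lambda,\sigma_0>0$ with the following property. If the measured velocities, unit bearings and landmark positions have measurable errors of size at most $\sigma\le\sigma_0$, then for all initial guesses
$$\varepsilon(t)\le Ce^{-\lambda(t-t_0)}\varepsilon(t_0)+C\sigma .$$

To state the converse, consider one vehicle with exact sensors that receives $\hat x_j=x_j+e_j$. Here the $e_j$ are locally square integrable, and we put $|e|^2=\sum_ja_{ij}|e_j|^2$.

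Call an observer *innovation-driven* if it outputs the solution of (1) from its initial guess for as long as that solution has zero innovation. No restriction is placed on its dimension or continuity. Call it *robustly convergent* if, for some $C,\lambda>0$ and all $t\ge t_0\ge0$,
$$\varepsilon_i(t)\le Ce^{-\lambda(t-t_0)}\varepsilon_i(t_0)+C\|e\|_{L^2[t_0,t]}. \tag{10}$$
The property is *global* if (10) holds for all guesses and all $e$. It is *local* if (10) holds whenever $\varepsilon_i(t_0)+\|e\|_{L^2[t_0,t]}$ is below a fixed positive threshold. Such robustness is natural in a network, since neighboring vehicles transmit only estimates.

**Theorem 2.** Under Assumption 2, vehicle $i$ admits a globally robustly convergent innovation-driven observer if and only if it is UD. It admits a locally robustly convergent one if and only if it is UO. In both cases, (4)–(8) is such an observer.

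The proofs are in Appendices A–D.

**Remark 1.** The constant $\kappa$ comes from compactness and is not explicit. Convergence requires no knowledge of $\kappa$, $\delta$ or $\mu$, nor of which condition holds. The stability statements concern the pose error, and the attitude candidate that is not selected need not converge.

**Remark 2.** As in [1], bearings enter only through $\Pi_{g_{ij}}$, so their signs are unused. For example, a permanently stationary vehicle that sees only coplanar static landmarks has a second pose with all bearings reversed, and it is not UD. Observers that reject a zero-innovation pose by a sign test lie outside Theorem 2.

## V. Observability in Three Scenarios

This section is analytical, and we report no experiments. Call $(E,b)$ *invisible* to vehicle $i$ if $Ex_j+b$ is parallel to $x_i-x_j$ for every neighbor $j$ and almost every time with $a_{ij}=1$.

**Proposition 2.** Suppose that the positions and the $a_{ij}$ have a common period, which includes the stationary case. Vehicle $i$ is UO if and only if no nonzero invisible pair has $E$ skew-symmetric. It is UD if and only if, in addition, no nonzero invisible pair has $I+E\in SO(3)$.

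The proof is in Appendix E. For periodic motions, UD thus adds to UO only the absence of a second trajectory with the same velocities and lines of sight. In the scenarios below, $a_{ij}\equiv1$.

### A. A Stopped Vehicle with Three Landmarks

Place the vehicle at the origin and the landmarks at $y_1=(2,1,1)$, $y_2=(1,2,1)$ and $y_3=(1,1,2)$. The triangles $(y_1,y_2,y_3)$ and $(\frac23y_1,y_2,y_3)$ are both equilateral with side $\sqrt2$. A proper rigid motion maps one to the other, so a second stationary pose gives the same bearings, signs included.

Both poses are UO. An invisible infinitesimal rigid motion gives the vertices velocities $s_jy_j$ that preserve the side lengths to first order. For the first triangle this means $s_j+s_l=0$ for all $j\ne l$. For the second it means $s_2+s_3=0$ and $s_1=\frac83s_2=\frac83s_3$. In both cases all $s_j$ vanish, so the motion is zero.

Hence no observer of any kind converges globally on all trajectories that satisfy the hypothesis of [1].

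### B. A Stopped Vehicle with Four Landmarks

Place the vehicle at the origin and the landmarks at $(\pm1,0,0)$, $(0,1,0)$ and $(1,1,1)$. Let $(U-I,b)$ be invisible. The first two landmarks force $y\mapsto Uy+b$ to preserve the first axis. The third then forces $b=0$ and $U$ diagonal. The fourth gives $U=\pm I$, hence $U=I$.

If $(S(\alpha),b)$ is invisible, the first two landmarks force $\alpha$ and $b$ onto the first axis, and the third forces both to vanish. The vehicle is therefore UD, and Theorem 1(b) applies.

Here there is no parallax, and the bearings give only eight linear equations for the twelve entries of $(U,b)$. Treating these entries as free parameters cannot identify the pose. Restricting $U$ to the convex hull of $SO(3)$ does not help, because $(U,b)=(sI,0)$ has zero residual for all $s\in[0,1]$.

### C. Vehicles in Generic Motion

**Corollary 1.** Fix the static landmarks and an integer $K\ge3$. Let the coordinates of all other agents be trigonometric polynomials of degree at most $K$. For almost all coefficients and every vehicle $i$, the following are equivalent:

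1. Vehicle $i$ is UD.
2. Vehicle $i$ is UO.
3. The set $\mathcal N_i$ contains a moving agent or three non-aligned static landmarks.

*Proof.* A collision at a given time imposes three independent affine conditions on the coefficients. Collisions therefore occur only for a null set, and Assumption 2 holds otherwise. We know that 1 implies 2. If 3 fails, all neighbors are static and lie on a line. The infinitesimal rotation about that line is invisible, so 2 fails.

Now assume 3. If a neighbor $j$ moves, the identity $(Ex_j+b)\times(x_i-x_j)\equiv0$ is a finite linear system for $(E,b)$, with entries polynomial in the coefficients. It has full column rank almost everywhere if it does so in one instance. Take
$$x_j=(\cos t,\sin t,\cos2t),\qquad x_i-x_j=(\cos3t,\sin3t,0).$$
Then $u=Ex_j+b$ has degree at most two and satisfies $u_3=0$ and $u_1\sin3t=u_2\cos3t$. Each of $u_1,u_2$ has at least six zeros per period, so $u=0$ and $(E,b)=0$.

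If instead there are three non-aligned static neighbors, note that the path of $i$ is generically not contained in a line. An invisible pair then satisfies $Ex_j+b=0$ at all three landmarks. A proper rigid motion, finite or infinitesimal, that fixes them is trivial. In both cases, Proposition 2 gives 1. ∎

For almost all motions in this family, the hypothesis of [1] thus already gives global convergence of (4)–(8). A chain of vehicles behind a single moving landmark, each measuring one bearing, is enough.

## VI. Conclusion

For bounded trajectories on acyclic networks, the proposed observer retains the local guarantee of [1] and converges globally exponentially under uniform distinguishability. Neither condition can be weakened for a robust innovation-driven observer. Explicit bounds on $\kappa$, the use of bearing signs, and graphs with cycles are not treated here.

## VII. Appendix

### A. Quadrics with a Single Real Zero

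Let $\mathcal F_d$ be the space of real forms of degree $d$ in $q=(w,\xi_1,\xi_2,\xi_3)$. Zeros are understood projectively.

We use Bézout's theorem and the following classical facts on complete intersections [20]. Suppose that three quadrics $f_1,f_2,f_3$ and a linear form $\psi$ have no common zero in $\mathbb{CP}^3$. Then they form a regular sequence. The graded algebra $\mathbb R[q]/(f_1,f_2,f_3,\psi)$ has Hilbert function $(1,3,3,1)$, and multiplication from degrees $d$ and $3-d$ into degree $3$ is a perfect pairing.

**Lemma 1.** Let $q_*\in\mathbb R^4\setminus\{0\}$ and $\mathcal I=\{h\in\mathcal F_2:h(q_*)=0\}$. Let $W\subseteq\mathcal I$ be a subspace whose only real zero is $q_*$ and whose gradients at $q_*$ span a three-dimensional space. Suppose that a linear functional $D$ on $\mathcal F_4$ satisfies
$$D(W\mathcal F_2)=0,\qquad D(h^2)\ge0\quad\text{for all }h\in\mathcal I. \tag{11}$$
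Then $D$ is a multiple of evaluation at $q_*$.

*Proof.* Choose coordinates with $q_*=(1,0,0,0)$. Adding any multiple of evaluation at $q_*$ preserves (11). It therefore suffices to show that the closed convex cone $\mathcal C$ of functionals satisfying (11) and $D(w^4)=0$ is trivial. Write $B_D(h,h')=D(hh')$ for $h,h'\in\mathcal I$.

*Step 1: an extreme ray.* Suppose that $D\in\mathcal C$ and $B_D=0$. Then $D$ vanishes on all monomials except possibly the $w^3\xi_a$. By the gradient hypothesis, $W$ contains $w\xi_a+h_a(\xi)$ for some quadratic form $h_a$. Multiplying by $w^2$ gives $D(w^3\xi_a)=0$, so $D=0$.

Thus $\mathcal C$ contains no line. Suppose that $\mathcal C\ne\{0\}$, and let $D$ span an extreme ray. Put $N=\ker B_D$, so that $W\subseteq N\subseteq\mathcal I$.

*Step 2: the only complex zero of $N$ is $q_*$.* Any other zero $\zeta$ is nonreal, because $W\subseteq N$. For $c\in\mathbb C$, define
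$$D_c(F)=\operatorname{Re}\big[c\,\big(F(\zeta)-w(\zeta)^4F(q_*)\big)\big].$$
This functional vanishes on $w^4$ and on $W\mathcal F_2$, and $N\subseteq\ker B_{D_c}$. Since $B_D$ is positive definite on $\mathcal I/N$, we have $D\pm sD_c\in\mathcal C$ for small $s>0$. Extremality gives $D_c\in\mathbb RD$ for all $c$.

However, evaluations at the three distinct points $\zeta,\bar\zeta,q_*$ are linearly independent on quartics. The $D_c$ therefore form a real two-dimensional space, a contradiction.

*Step 3: a complete intersection.* Let $N'=\{f\in N:D(fw^2)=0\}$. Then $W\subseteq N'$ and $N=N'+\mathbb Rh$ for some $h$. Since $\mathcal F_2=\mathcal I\oplus\mathbb Rw^2$, we also have $D(N'\mathcal F_2)=0$.

The gradient hypothesis makes $q_*$ an isolated complex zero of $N'$. A positive-dimensional component of the zero set of $N'$ would thus avoid $q_*$. It would also meet $\{h=0\}$, contrary to Step 2. So $N'$ has finitely many complex zeros.

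We can therefore choose $f_1,f_2,f_3\in N'$ successively so that each lowers the dimension of the common zero set and their gradients at $q_*$ are independent. Each choice need only avoid finitely many proper subspaces of $N'$.

By Bézout's theorem, the $f_a$ have eight common zeros counted with multiplicity. The zero $q_*$ is simple, and nonreal zeros occur in conjugate pairs. Hence there is a second real zero. By the hypothesis on $W$, **some $f\in W$ does not vanish at that zero.**

*Step 4: duality.* Choose a real linear form $\psi$ that vanishes at none of the common zeros, with $\psi(q_*)=1$. Put
$$\mathcal B=\mathbb R[q]/(f_1,f_2,f_3,\psi-1),$$
and let $\mathcal B_d$ be the image of $\mathcal F_d$. Since $\psi$ is a nonzerodivisor modulo the $f_a$, the space $\mathcal B_d$ is isomorphic to the degree-$d$ part of $\mathbb R[q]/(f_1,f_2,f_3)$. The graded algebra of this filtration is $\mathbb R[q]/(f_1,f_2,f_3,\psi)$. Consequently $\dim\mathcal B_2=7$, and $\mathcal B_3=\mathcal B_4=\mathcal B$ has dimension eight.

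Let $\tau$ be a functional on $\mathcal B$ with kernel $\mathcal B_2$. The pairing $\tau(aa')$ is nondegenerate. Indeed, if $a\neq0$ has leading part of degree $d$, the perfect pairing supplies $a'\in\mathcal B_{3-d}$ with $aa'\notin\mathcal B_2$. Since $D$ vanishes on each $f_a\mathcal F_2$, there is $\gamma\in\mathcal B$ with $D(F)=\tau(\gamma F)$.

Because $q_*$ is simple, there is a nonzero idempotent $\iota\in\mathcal B$ with $a\iota=a(q_*)\iota$ for all $a$. The elements that vanish at $q_*$ form the ring $\mathcal B'=(1-\iota)\mathcal B$. With respect to the pairing,
$$\mathcal B_2^\perp=\mathbb R1,\qquad \mathcal B'^\perp=\mathbb R\iota,\qquad(\mathcal B_2\cap\mathcal B')^\perp=\mathbb R1+\mathbb R\iota .$$
Here $\mathcal B_2\cap\mathcal B'$ is the image of $\mathcal I$.

For the form $f$ of Step 3, $D(f\mathcal F_2)=0$ gives $\gamma f\in\mathbb R1$. Evaluating at $q_*$ yields $\gamma f=0$.

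By Step 2, we can choose $u\in N$ that vanishes at no common zero of the $f_a$ other than $q_*$. Then $u$ is invertible in $\mathcal B'$. From $D(u\mathcal I)=0$ and $\gamma u\in\mathcal B'$ we get $\gamma u=\alpha(1-\iota)$ for some real $\alpha$. Multiplying by $f$ gives $\alpha f=0$. As $f\neq0$ in $\mathcal B$, we have $\alpha=0$.

Thus $\gamma u=0$, so $\gamma(1-\iota)=0$ and $\gamma\in\mathbb R\iota$. This makes $D$ a multiple of evaluation at $q_*$. Then $D(w^4)=0$ forces $D=0$, a contradiction. ∎

### B. Proof of Proposition 1

Put $\Delta=M-M_*\in\mathcal T$ and $P=I-M_*$. Since $P\Delta P=PMP$ and $PM_+P\succeq0$,
$$\|(P\Delta P)_-\|\le\|PMP-PM_+P\|\le\|M_-\|.$$
The function $\|\Delta\|_H^2+\|(P\Delta P)_-\|^2$ is continuous in $(m_*,H,\Delta)$ and positively homogeneous of degree two in $\Delta$. The admissible pairs $(m_*,H)$ form a compact set. It therefore suffices to prove that
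$$\Delta\in\mathcal T,\quad H\Delta=0,\quad P\Delta P\succeq0\quad\Longrightarrow\quad\Delta=0 .$$

For a quaternion $q=(w,\xi)$, set
$$\Theta(q)=(w^2-|\xi|^2)I+2\xi\xi^\top+2wS(\xi),\qquad m[q]=\tfrac12\operatorname{col}(|q|^2,\operatorname{vec}\Theta(q)).$$
The ten entries of $m[q]$ form a basis of $\mathcal F_2$. On unit quaternions, $q\mapsto m[q]$ is a local diffeomorphism onto $\mathcal M$ that identifies only $q$ and $-q$. Write $m_*=m[q_*]$ and $f_a(q)=a^\top m[q]$, and let
$$W=\{f_a:a\in\operatorname{range}H\}.$$
The hypotheses on $H$ show that $q_*$ is the only real zero of $W$. They also show that $H^{1/2}$ is injective on the tangent space of $\mathcal M$ at $m_*$, which is the gradient hypothesis of Lemma 1.

Write $\Delta=\sum_lc_l\,m[q_l]m[q_l]^\top$ and define $D(F)=\sum_lc_lF(q_l)$. Then $D(f_af_{a'})=a^\top\Delta a'$, and $f_a\in\mathcal I$ exactly when $a\perp m_*$. The assumptions on $\Delta$ thus give (11). By Lemma 1, $\Delta$ is a multiple of $M_*$. Its trace is zero, so $\Delta=0$. ∎

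### C. Proof of Theorem 1

We first treat one vehicle that receives $\hat x_j=x_j+e_j$, and then argue by induction over the graph. Constants $C$ may change from line to line and may depend on the gains and on $\lambda$. They do not depend on $t_0$, $t$, the initial guess or $e$.

Put $t_1=t_0+\delta$. For $0<2\lambda<\beta$, define
$$\eta(t)^2=\int_{t_0}^te^{-\beta(t-s)}|e|^2ds,\qquad
\Gamma(t)=e^{-\lambda(t-t_0)}\varepsilon_i(t_0)+\Big(\int_{t_0}^te^{-2\lambda(t-s)}|e|^2ds\Big)^{1/2}.$$
Then $\eta\le\Gamma$, and $\Gamma(s)\le e^{\lambda(t-s)}\Gamma(t)$ for $s\le t$. Variation of constants gives the following comparison fact.

**(F)** If $y\ge0$, $y(t_0)\le C\Gamma(t_0)^2$ and $\dot y\le C(y+\Gamma^2)$ on $[t_0,t_1]$, then $y\le C\Gamma^2$ on that interval. The bound persists, with a uniform constant, for as long afterwards as $\dot y\le-\alpha y+C\Gamma^2$ with a fixed $\alpha>2\lambda$.

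Our aim is the estimate
$$\varepsilon_i(t)\le C\,\Gamma(t). \tag{12}$$
Put $\Delta=M-M_*$, $\tilde\ell=\ell-m_*$ and $\tilde d=\hat d-d_*$. At $t_0$, each has norm at most $C\varepsilon_i(t_0)$.

*Step 1: the Gramian.* The number $|m|_H$ is the minimum over $d$ of the $L^2$ norm of the residuals (5), taken with weights $a_{ij}e^{-\beta(t-s)}$. Let $H^0$ be the matrix obtained when $e=0$. Replacing $x_j$ by $\hat x_j$ changes (5) by at most $2|m||e_j|$. Hence
$$\big|\,|m|_H-|m|_{H^0}\big|\le2\eta|m|\qquad\text{for all }m\in\mathbb R^{10}. \tag{13}$$
Applied to columns, this gives the same inequality for matrices. Moreover, $H^0m_*=0$, so $|m_*|_H\le2\eta$. Since $z$ and the $x_j$ are bounded, $H^0\preceq\bar hI$ for a constant $\bar h$.

For $e=0$ and $m=m(\Theta)$, the residual (5) equals
$$-\Theta_*\Pi_{ij}\big((U-I)x_j+b\big),\qquad U=\Theta_*^\top\Theta,\quad b=\Theta_*^\top(d_*-d),$$
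and $\|U-I\|=2|m-m_*|$. The symmetric part of $U-I$ is $-\frac12(U-I)^\top(U-I)$. Applying UO to the skew part and using the triangle inequality gives $\theta_0>0$ such that
$$J_i^t(U-I,b)\ge\tfrac\mu4\|U-I\|^2\qquad\text{for }\|U-I\|\le2\theta_0\text{ and all }t,b. \tag{14}$$
With $\rho=\mu e^{-\beta\delta}$, it follows that for $t\ge t_1$,
$$G_3\succeq\rho I,\qquad |m|_{H^0}^2\ge\rho|m-m_*|^2. \tag{15}$$
Under UO, the second inequality holds for $m\in\mathcal M$ within distance $\theta_0$ of $m_*$. Under UD, it holds on all of $\mathcal M$. Neither $\rho$ nor $\bar h$ depends on $k$.

*Step 2: the lifted attitude.* We have $\Delta\in\mathcal T$ and
$$\langle\Delta,HM\rangle\ge\tfrac12\|\Delta\|_H^2-\tfrac12|m_*|_H^2,\qquad
\langle\Delta,M_-\rangle=\|M_-\|^2-m_*^\top M_-m_*\ge\|M_-\|^2 .$$
Therefore, for almost all $t\ge t_0$,
$$\tfrac d{dt}\|\Delta\|^2\le-k\big(\|\Delta\|_H^2+2\|M_-\|^2\big)+4k\eta^2. \tag{16}$$

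Suppose now that UD holds and $t\ge t_1$. If $\|\Delta\|\le4$, then (13) gives $\|\Delta\|_H^2\ge\frac12\|\Delta\|_{H^0}^2-64\eta^2$, and Proposition 1 applies to $H^0$.

For larger $\Delta$, we use $\operatorname{tr}M=1$. The matrix $M$ has at most nine negative eigenvalues, so $\|M_+\|\le\operatorname{tr}M_+\le1+3\|M_-\|$. Thus $\|\Delta\|\le2+4\|M_-\|$, and $\|\Delta\|\ge4$ implies $\|M_-\|\ge\|\Delta\|/8$.

In both cases, with $\kappa'=\min(\kappa/2,1/32)$,
$$\tfrac d{dt}\|\Delta\|^2\le-k\kappa'\|\Delta\|^2+68k\eta^2. \tag{17}$$
No smallness of $\eta$ is needed. Finally, twice the first column of $M_*$ is $m_*$, so at all times
$$|r-m_*|\le4\|\Delta\|. \tag{18}$$

*Step 3: the local attitude.* Since $\mathcal M$ is a compact smooth submanifold of the unit sphere, $P_\ell\tilde\ell=\tilde\ell+\nu$ with $|\nu|\le\min(2,C|\tilde\ell|^2)$. Young's inequality and (13) give
$$\begin{aligned}
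\tfrac d{dt}|\tilde\ell|^2&=-2k(\tilde\ell+\nu)^\top H(\tilde\ell+m_*)\\
&\le-k|\tilde\ell|_H^2+3k\big(|\nu|_H^2+|m_*|_H^2\big)\\
&\le-\tfrac k2|\ell|_{H^0}^2+Ck\big(|\tilde\ell|^4+\eta^2\big).
\end{aligned} \tag{19}$$
Since $|\tilde\ell|\le2$, fact (F) applies to (16) and (19) on $[t_0,t_1]$. On that interval both candidates, and hence $\hat m$, lie within $C\Gamma$ of $m_*$.

*Step 4: selection and translation.* For either candidate $m'\in\{r,\ell\}$, the selection rule and (13) give
$$|\hat m|_{H^0}\le|m'|_H+2\eta\le\sqrt{\bar h}\,|m'-m_*|+4\eta. \tag{20}$$
The translation error obeys $\dot{\tilde d}=-kG_3\tilde d-k\phi$, where
$$\phi=G_2\hat m+G_3d_*=\int_{t_0}^te^{-\beta(t-s)}\sum_ja_{ij}\Pi_{Qg_{ij}}\big((\Theta_*-\hat\Theta(t))x_j-\hat\Theta(t)e_j\big)\,ds .$$
Thus $|\phi|\le C(|\hat m-m_*|+\eta)$. Suppose that
$$|\hat m-m_*|\le C\Gamma. \tag{21}$$
Then (F) applies to $|\tilde d|^2$ with $\alpha=k\rho$, provided that $2\lambda<k\rho$. Since (8) gives $\varepsilon_i\le C(|\hat m-m_*|+|\tilde d|)$, we obtain (12). It remains to prove (21) for $t\ge t_1$.

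*Step 5: the global case.* Assume UD and take $2\lambda<\min(\beta,k\kappa',k\rho)$. By (17) and (F), $\|\Delta\|\le C\Gamma$. Combining (15), (18) and (20) with $m'=r$ gives (21). So (12) holds for every initial guess and every $e$.

*Step 6: the local case.* Assume UO and take $2\lambda<\min(\beta,k\rho/4)$. Suppose that $\varepsilon_i(t_0)+\|e\|_{L^2}\le s_0$ on the time interval considered. Then $\Gamma\le s_0$ and $\int\eta^2\le s_0^2/\beta$. By (16) and (18), $|r-m_*|\le Cs_0\le\theta_0$ for small $s_0$.

By (15) and (19), there is $\theta_1\in(0,\theta_0]$ such that
$$\tfrac d{dt}|\tilde\ell|^2\le-\tfrac{k\rho}4|\tilde\ell|^2+C\eta^2$$
whenever $t\ge t_1$ and $|\tilde\ell|\le\theta_1$. Up to the first exit from this ball, (F) gives $|\tilde\ell|\le C\Gamma\le Cs_0$. For small $s_0$ there is therefore no exit. Both candidates stay within $\theta_0$ of $m_*$, so (15) applies to $\hat m$. Now (20) with $m'=\ell$ gives (21), and hence (12).

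*Step 7: the network.* Choose $\lambda$ admissible for all vehicles and fix $0<\lambda'<\lambda$. We claim that
$$\varepsilon_i(t)\le Ce^{-\lambda'(t-t_0)}\varepsilon(t_0)\qquad\text{for every vehicle }i.$$
The first vehicle has $e=0$, so the claim follows from (12). If it holds for all vehicles before $i$, then the input of vehicle $i$ satisfies $|e(t)|\le Ce^{-\lambda'(t-t_0)}\varepsilon(t_0)$. Hence $\Gamma$ obeys a bound of the same form, and $\|e\|_{L^2}\le C\varepsilon(t_0)$.

Under UD, Step 5 completes the induction. Under UO, Step 6 does so when $\varepsilon(t_0)$ is small enough. Since $\kappa'$ and $\rho$ do not depend on $k$, every $\lambda'<\beta/2$ is attained for large $k$. This proves (a) and (b).

*Step 8: sensor errors.* Now $\Theta_*=QR_i^\top$ and $d_*=\Theta_*x_i-z$ vary, with derivatives of size at most $C\sigma$. For fixed $t$ and $s\le t$,
$$z(s)=\Theta_*(t)x_i(s)-d_*(t)+O(\sigma(t-s)).$$
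The measured projector in (5) is within $C\sigma(1+t-s)$ of $\Theta_*(t)\Pi_{ij}(s)\Theta_*(t)^\top$. Put $d'=d-2m_0d_*(t)$, and define $H^0(t)$ from the ideal residuals
$$\Theta_*(t)\Pi_{ij}(s)\Theta_*(t)^\top\big(2m_0\Theta_*(t)x_i(s)+d'-2Xx_j(s)\big).$$
As in Step 1, $H^0(t)$ is bounded, annihilates $m_*(t)$, and satisfies the second inequality of (15) on $\mathcal M$.

Let $Z$ and $Z^0$ be the weighted $L^2$ norms of the actual and ideal residuals, and put $\bar\eta=\eta+\sigma$. Then
$$|Z-Z^0|\le C\bar\eta|m|+C\sigma|d'| .$$
Taking $d'=0$ gives $|m_*|_H\le C\bar\eta$ and $|m|_H\le C(1+\bar\eta)|m|$ at all times. These two bounds suffice for the estimates on $[t_0,t_1]$ in Step 3.

For $t\ge t_1$, we have $Z^0\ge\sqrt\rho\,|d'|-C|m|$. For small $\sigma_0$, it follows that $|Z-Z^0|\le\frac12Z^0+C\bar\eta|m|$. Setting $m=0$ gives $G_3\succeq\frac\rho4I$, and minimizing over $d'$ gives
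$$\tfrac12|m|_{H^0}-C\bar\eta|m|\le|m|_H\le\tfrac32|m|_{H^0}+C\bar\eta|m| .$$
This replaces (13) in Steps 2 and 4 and changes only their constants. The same comparison of residuals, at $m=\hat m$ and $d'=0$, gives $|\phi|\le C(|\hat m-m_*|+\bar\eta)$.

Finally, the motion of $(m_*,d_*)$ adds at most $C\sigma\sqrt y$ to the derivative of each of $y=\|\Delta\|^2$, $|\tilde\ell|^2$ and $|\tilde d|^2$. Young's inequality absorbs this term, at the price of a smaller decay rate and a term $C\sigma^2$. Fact (F) also holds with $\Gamma+\sigma$ in place of $\Gamma$. Step 5 then gives $\varepsilon_i\le C(\Gamma+\sigma)$ for some $\lambda>0$, and the induction of Step 7 proves (c). ∎

### D. Proof of Theorem 2

*Sufficiency.* Steps 5 and 6 give (12), which implies (10). Suppose that the solution of (1) from the initial guess has zero innovation. Then (5) vanishes at $(\ell(t_0),\hat d(t_0))$ whenever $a_{ij}=1$. Hence $G$ annihilates this vector and $H\ell(t_0)=0$. The solution of (7) is constant, so the observer is innovation-driven.

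*Necessity.* Fix $U$ and $b$, and put $E=U-I$ and $s=\|E\|+|b|$. Start the observer on the trajectory (2), and supply the message errors
$$e_j=-a_{ij}U^\top\Pi_{ij}(Ex_j+b).$$
The innovation of (2) is then $a_{ij}R_i^\top\Pi_{ij}(Ex_j+b+Ue_j)=0$, so the observer outputs (2). Its error is $\|E\|+|Ex_i+b|$, which lies between $s/c$ and $cs$ for $c=1+\sup_t|x_i(t)|$. Also, $\|e\|_{L^2[t_0,t_0+\delta]}^2=J_i^{t_0}(E,b)$. Thus (10) gives
$$s/c\le Cc\,e^{-\lambda\delta}s+C\sqrt{J_i^{t_0}(E,b)} .$$
Choose $\delta$ with $Cc^2e^{-\lambda\delta}\le\frac12$. Then $J_i^{t_0}(E,b)\ge s^2/(2Cc)^2$ for all $t_0$, which is UD.

In the local case, the same argument applies to all sufficiently small $s$, uniformly in $t_0$. Take $U=\exp(\theta S(\alpha))$, replace $b$ by $\theta b$, divide by $\theta^2$, and let $\theta\to0$. This gives UO. ∎

### E. Proof of Proposition 2

An invisible pair makes $J_i^t$ vanish for every $\delta$, so the stated conditions are necessary.

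For sufficiency, take $\delta$ equal to the period. Then $J=J_i^t$ does not depend on $t$, and its zeros are exactly the invisible pairs. A positive definite quadratic form on the pairs with skew $E$ satisfies (3), which proves the claim about UO.

Assume the additional condition. By UO, $J$ is positive definite in $b$, so $\min_bJ(U-I,b)$ is attained and continuous in $U$. It is positive for $U\ne I$. By (14) and compactness of $SO(3)$, it is at least $c\|U-I\|^2$ for some $c>0$. Together with
$$\sqrt\mu\,|b|\le\sqrt{J(0,b)}\le\sqrt{J(U-I,b)}+C\|U-I\|,$$
this gives UD. ∎

## References

[1] A. Wong, Z. Tang, F. J. Jiang, K. H. Johansson, and J. Mårtensson, "Beyond line-of-sight: Cooperative localization using vision and V2X communication," arXiv:2507.20772, 2025.

[2] T. Hamel and C. Samson, "Riccati observers for the nonstationary PnP problem," *IEEE Trans. Autom. Control*, vol. 63, 2018.

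[3] Q. V. Tran, B. D. O. Anderson, and H.-S. Ahn, "Pose localization of leader-follower networks with direction measurements," arXiv:1910.03978, 2019.

[4] M. Boughellaba and A. Tayebi, "Bearing-based distributed pose estimation for multi-agent networks," arXiv:2304.01884, 2023.

[5] J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, "Multi-robot bearing-based pose estimation via angle rigidity," arXiv:2606.03931, 2026.

[6] J. F. Presenza, L. J. Colombo, J. I. Giribet, and I. Mas, "Angle rigidity for pose estimation in time-varying multi-robot networks," arXiv:2604.11754, 2026.

[7] Q. De, A. Zhuang, Y. Zhang, Z. Qian, and D. Zou, "A closed-form 4-DoF inter-robot pose estimator using bearing-only measurements," arXiv:2606.26616, 2026.

[8] M. Wang, S. Berkane, and A. Tayebi, "Nonlinear observers design for vision-aided inertial navigation systems," arXiv:2102.05111, 2021.

[9] B. Yi, C. Jin, and I. R. Manchester, "Globally convergent visual-feature range estimation with biased inertial measurements," arXiv:2112.12325, 2021.

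[10] R. Ortega, A. Bobtsov, A. Pyrkin, and S. Aranovskiy, "A parameter estimation approach to state observation of nonlinear systems," *Systems Control Lett.*, vol. 85, 2015.

[11] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[12] D. Astolfi, R. Postoyan, and D. Nešić, "Uniting observers," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[13] G. Schweighofer and A. Pinz, "Globally optimal O(n) solution to the PnP problem for general camera models," in *Proc. BMVC*, 2008.

[14] J. Briales and J. Gonzalez-Jimenez, "Convex global 3D registration with Lagrangian duality," in *Proc. CVPR*, 2017.

[15] S. Agostinho, J. Gomes, and A. Del Bue, "CvxPnPL: A unified convex solution to the absolute pose estimation problem from point and line correspondences," arXiv:1907.10545, 2019.

[16] L. Brynte, V. Larsson, J. P. Iglesias, C. Olsson, and F. Kahl, "On the tightness of semidefinite relaxations for rotation estimation," arXiv:2101.02099, 2021.

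[17] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Math. Program.*, vol. 193, 2022.

[18] B.-S. Chen, C. E. Eaton, and D. M. Rosen, "PnP\*: A certifiable solver for Perspective-n-Point," arXiv:2610.31797, 2026.

[19] G. Blekherman, "Nonnegative polynomials and sums of squares," *J. Amer. Math. Soc.*, vol. 25, 2012.

[20] D. Eisenbud, M. Green, and J. Harris, "Cayley–Bacharach theorems and conjectures," *Bull. Amer. Math. Soc.*, vol. 33, 1996.
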